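\documentclass[runningheads,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\usepackage{enumitem}
\setlist[enumerate]{label=(\roman*)}
\setlist{nosep}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\smallmat}[1]{\left[ \begin{smallmatrix} #1 \end{smallmatrix} \right]}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Flt}{Flt}

\begin{document}

\title{Dimension-free proximity for totally $\Delta$-modular IPs with two non-zeros in most rows or columns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Dimension-free proximity for totally $\Delta$-modular IPs}
\institute{}
\maketitle

\begin{abstract}
It is open whether the proximity between an integer program (IP) and its linear relaxation is bounded by a function of the largest subdeterminant $\Delta$.
We prove a bound that depends only on $\Delta$, $k$ and $\ell$ for constraint matrices that have at most two non-zeros per row, or per column, once $k$ rows and $\ell$ columns are deleted.
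The same holds if the remaining matrix has the Edmonds--Johnson property.
This answers a question of Kober.
For two non-zeros per row, we deduce that feasibility is fixed-parameter tractable in $k+\ell+\Delta$, and that optimization reduces in fixed-parameter time to the case without extra rows and columns.
\end{abstract}

\section{Introduction}
Given $M\in\Z^{m\times n}$, $b\in\Z^m$ and $c\in\Z^n$, consider the integer program
\begin{equation}
\min\,\{c^\intercal x : Mx\le b,\ x\in\Z^n\}.\tag{IP}\label{eq_ip}
\end{equation}
The matrix $M$ is \emph{totally $\Delta$-modular} if no square submatrix has a determinant of absolute value larger than $\Delta$.
For fixed $\Delta$, such programs are conjectured to admit a polynomial-time algorithm.
This is known for $\Delta\le2$~\cite{AWZ17}, and for matrices with at most two non-zeros per row or per column~\cite{FJWY25}.
A basic tool in this area is the following \emph{proximity} theorem.

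\begin{theorem}[Cook, Gerards, Schrijver \& Tardos~\cite{CGST86}]\label{thm_cook}
Let $M$ be totally $\Delta$-modular, let \eqref{eq_ip} be feasible, and let $x^*$ be an optimal solution of its linear relaxation.
Then \eqref{eq_ip} has an optimal solution $z$ with $\|z-x^*\|_\infty\le n\Delta$.
\end{theorem}

It is a long-standing question whether the factor $n$ is needed:

\emph{Is there a proximity bound that does not depend on the dimension?}

We study this question for matrices that consist of a structured part together with few extra rows and columns.

\begin{problem}\label{prob}
Let $k\ge1$, $\ell\ge0$ and $\Delta\ge2$ be integers.
Let $M=\smallmat{A&B\\W_1&W_2}$ be a totally $\Delta$-modular integer matrix, where $W:=\smallmat{W_1&W_2}$ has $k$ rows and $B$ has $\ell$ columns.
Given $\Delta$, this partition of $M$, and $b$ and $c$, solve \eqref{eq_ip}.
\end{problem}

The assumption $k\ge1$ is no restriction, since we may add a zero row.
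Kober~\cite{Kob24} solved Problem~\ref{prob} in polynomial time for fixed $k,\ell,\Delta$ when $A$ has at most two non-zeros per row.
This case includes partially ordered knapsack and budgeted stable set problems with bounded subdeterminants.
His algorithm enumerates the values of $O((k\Delta)^2)$ variables at a time by means of Theorem~\ref{thm_cook}, so $k$ and $\Delta$ enter the exponent of the running time.
He asked whether a stronger proximity result holds for this problem or its generalizations.

\subsection{Contribution}
We obtain dimension-free bounds for two classes of matrices $A$.
A \emph{signed incidence matrix} is a $\{0,\pm1\}$-matrix with at most two non-zeros per row.
An integer matrix $A$ has the \emph{Edmonds--Johnson property} if for all integer vectors $b',b'',\underline x,\overline x$, the Chv\'atal closure of
$\{x: b'\le Ax\le b'',\ \underline x\le x\le\overline x\}$
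equals its integer hull.
This holds for totally unimodular (TU) matrices, for $\{0,\pm1\}$-matrices with at most two non-zeros per column~\cite{EJ73}, and for further classes~\cite{GS86,AKPP07}.
Signed incidence matrices do not have this property in general~\cite{GS86}.

\begin{theorem}\label{thm_main}
In Problem~\ref{prob}, let $A$ be a signed incidence matrix or have the Edmonds--Johnson property.
If \eqref{eq_ip} is feasible and $x^*$ is an optimal solution of its linear relaxation, then \eqref{eq_ip} has an optimal solution $z$ with
\[\|z-x^*\|_\infty\le((k+\ell)\Delta)^{O(k)}.\]
\end{theorem}

\begin{corollary}\label{cor_two}
In Problem~\ref{prob}, let $A$ have at most two non-zeros per row, not necessarily $\pm1$.
Then the conclusion of Theorem~\ref{thm_main} holds.
If $A$ has at most two non-zeros per column instead, it holds with the bound $((k+\ell)\Delta)^{O(k+\log\Delta)}$.
\end{corollary}

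In the row case, this lets us remove the extra rows and columns from the exponent of the running time.
A \emph{base instance} is a program $\min\{\tilde c^\intercal x:\tilde Ax\le\tilde b,\ \underline x\le x\le\overline x,\ x\text{ integer}\}$ in which $\tilde A$ is a $\{0,\pm1\}$-submatrix of $A$.
We write $L$ for the encoding length of the input and $\Delta(A)$ for the largest absolute value of a subdeterminant of $A$.

\begin{theorem}\label{thm_fpt}
In Problem~\ref{prob}, let $A$ have at most two non-zeros per row, and let $\ell\le k$.
Given an oracle for base instances, the problem can be solved in time $2^{O(k^2\Delta\log(k\Delta))}\cdot L^{O(1)}$.
\end{theorem}

\begin{corollary}\label{cor_fpt}
Under the assumptions of Theorem~\ref{thm_fpt}, and without an oracle,
\begin{enumerate}
\item feasibility can be decided in time $2^{O(k^2\Delta\log(k\Delta))}\cdot L^{O(1)}$, and
\item Problem~\ref{prob} can be solved in time $2^{O(k^2\Delta\log(k\Delta))}\cdot L^{f(\Delta(A))}$ for some function $f$.
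\end{enumerate}
\end{corollary}

For fixed $k$, the dependence on $\Delta$ in Theorem~\ref{thm_fpt} is optimal up to the logarithm in the exponent, assuming the Exponential Time Hypothesis (ETH), see Proposition~\ref{prop_eth}.
Theorem~\ref{thm_main} and Corollary~\ref{cor_two} are proved in Sections~\ref{sec:reduction}--\ref{sec:cuts}, and the algorithmic statements in Section~\ref{sec:dp}.

\subsection{Background and related work}
For general matrices, Celaya, Kuhlmann, Paat \& Weismantel~\cite{CKPW23} improved Theorem~\ref{thm_cook} by a constant factor.
Eisenbrand \& Weismantel~\cite{EW19} used the Steinitz lemma to obtain dimension-free bounds for programs with few equations; see~\cite{KX26} for recent work in that setting.

The closest earlier result is due to Aprile et al.~\cite[Theorem~4]{AFJ24}, who extended this approach to TU matrices with $k$ extra rows.
Our exchange step, Lemma~\ref{lem_exchange}, follows~\cite{EW19,AFJ24}.
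Both papers first round $x^*$ to a nearby integer point that satisfies the structured constraints, using that these constraints define an integral polyhedron.
In our setting they do not, and the extra columns take fractional values as well.
Most of our work goes into finding a substitute for this rounding step.

For signed incidence matrices, we refine the half-integral rounding of Hochbaum, Megiddo, Naor \& Tamir~\cite{HMNT93}.
For the Edmonds--Johnson property we use no description of the matrices at all.
We show that a violated Chv\'atal--Gomory cut involves only a bounded total weight of circuits, and that discarding these circuits at least halves the largest determinant.
The idea of controlling extra columns through their parity appears in work of Lassota \& Ligthart~\cite{LL25} on matching programs.

Our dynamic program is modeled on that of Kober~\cite{Kob24}, and Lemma~\ref{lem_layers} uses his argument on trees with many weighted leaves.
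McFarland~\cite{McF26} extends the class of~\cite{FJWY25} in a different direction, by means of tree-decompositions.

\subsection{Overview}
Section~\ref{sec:prelim} fixes notation.
Section~\ref{sec:reduction} reduces Theorem~\ref{thm_main} to an approximation statement, Proposition~\ref{prop_key}.
After dealing with the extra columns in Section~\ref{sec:columns}, we prove this statement for the two classes in Sections~\ref{sec:rounding} and~\ref{sec:cuts}.
Section~\ref{sec:dp} contains the algorithm, and Section~\ref{sec:conclusion} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}
All logarithms are binary, and $[p]:=\{1,\dots,p\}$.
Fix an instance of Problem~\ref{prob}.
Let $V$ and $H$ index the columns of $A$ and $B$, respectively.
Let $N$ be the matrix consisting of the rows of $\smallmat{A&B}$ and the $n$ unit rows.

A vector $g$ \emph{conforms to} $r\in\R^n$ if every row $a$ of $N$ with $ag\ne0$ satisfies $(ag)(ar)>0$.
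A \emph{circuit} is a non-zero integer vector with coprime entries that is orthogonal to $n-1$ linearly independent rows of $N$.
The vectors conforming to $r$ form a pointed cone whose extreme rays are spanned by circuits.
Hence $r$ has a \emph{conformal decomposition} $r=\sum_i\lambda_ig_i$, in which $\lambda_i>0$ and each $g_i$ is a circuit conforming to $r$.

We call an integer row vector $w$ a \emph{weight} if $|wg|\le\Delta$ for every circuit $g$.
The rows of $W$ and the unit rows are weights.
Indeed, the cofactor vector of the $n-1$ rows defining $g$ is a non-zero integer multiple of $g$, and its product with $w$ is zero or, up to sign, a subdeterminant of $\smallmat{M\\I}$.

A \emph{box} is a polytope $\{x:b'\le Nx\le b''\}$ with integer vectors $b',b''$.
For $r\in\R^n$, let $Q(r)$ be the box defined by
\[
0\le ax\le\lceil ar\rceil\ \text{ if } ar\ge0,\qquad \lfloor ar\rfloor\le ax\le0\ \text{ if }ar<0,
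\]
where $a$ ranges over the rows of $N$.
If $y\in Q(r)$ is integer, then $Q(y)\subseteq Q(r)$.
A non-zero integer vector $g$ is \emph{indecomposable} if $Q(g)\cap\Z^n=\{0,g\}$.
By induction on $\|Ny\|_1$, every integer vector $y$ is a sum of indecomposable vectors conforming to $y$.
All subsums of such a sum lie in $Q(y)$.

We use two classical results.

\begin{theorem}[Steinitz lemma, see~\cite{GS80}]\label{thm_steinitz}
Vectors in $[-\Gamma,\Gamma]^k$ that sum to zero can be ordered such that all partial sums lie in $[-k\Gamma,k\Gamma]^k$.
\end{theorem}

\begin{theorem}[Flatness theorem, see~\cite{KL88}]\label{thm_flat}
There is a function $\Flt(\ell)\in O(\ell^2)$ with the following property.
Let $U$ be a real vector space with $1\le\dim U\le\ell$, let $\Lambda$ be a lattice spanning $U$, and let $Z$ be a full-dimensional polytope in $U$ with no point of $\Lambda$ in its interior.
Then some non-zero linear functional on $U$ that is integer on $\Lambda$ varies by at most $\Flt(\ell)$ on $Z$.
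\end{theorem}

Large entries of $A$ are handled as in~\cite{FJWY25}.

\begin{lemma}\label{lem_entries}
If $A$ has at most two non-zeros per row, then we can find in polynomial time at most $2\log\Delta$ columns whose deletion leaves a signed incidence matrix.
\end{lemma}
\begin{proof}
While there is an entry of absolute value at least $2$, select it and delete the columns in which its row is non-zero.
The selected entries form the diagonal of a triangular submatrix, so there are at most $\log\Delta$ of them.\qed
\end{proof}

\section{Reduction}\label{sec:reduction}
We define
\begin{gather*}
C:=2\ell\Flt(\ell),\qquad \eta:=(C+\Delta)(1+\log\Delta),\\
\gamma_0:=3\Delta(\eta+1),\qquad \gamma:=\lceil\Delta\eta+(k+1)^2\gamma_0\rceil.
\end{gather*}
These numbers are polynomial in $k$, $\ell$ and $\Delta$.
The next statement says that, as far as $k+1$ weights can tell, $Q(r)$ contains an integer point close to $r/3$.

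\begin{proposition}\label{prop_key}
Let $A$ be a signed incidence matrix or have the Edmonds--Johnson property.
Let $W'$ be a matrix with at most $k+1$ rows, all of which are weights.
For every $r\in\R^n$ there is an integer point $y\in Q(r)$ with $\|W'(y-r/3)\|_\infty\le\gamma$.
\end{proposition}

To derive Theorem~\ref{thm_main}, we need the following exchange step.

\begin{lemma}\label{lem_exchange}
Let $z$ and $x^*$ be optimal for \eqref{eq_ip} and its relaxation, and let $r:=z-x^*$.
Let $y=g_1+\dots+g_p$ be a sum of integer vectors, all of whose subsums lie in $Q(r)$.
Suppose that for some integer $\Gamma\ge1$ and some $\alpha\in[0,1]$,
\[\|W(y-\alpha r)\|_\infty\le\Gamma-1\quad\text{and}\quad\|Wg_j\|_\infty\le\Gamma\ \text{ for all }j\in[p].\]
Then there is a set $J\subseteq[p]$ with $|J|\le(2k\Gamma+1)^k$ such that $z-\sum_{j\notin J}g_j$ is optimal for \eqref{eq_ip}.
\end{lemma}
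\begin{proof}
Round the entries of $\alpha Wr$ towards zero to obtain $s\in\Z^k$.
Consider the family consisting of the vectors $Wg_j$, of $|s_i|$ copies of $-\sgn(s_i)e_i$ for each $i\in[k]$, and of the special member $s-Wy$.
Its members lie in $[-\Gamma,\Gamma]^k$ and sum to zero.

Take a minimal zero-sum subfamily that contains the special member, and order it by Theorem~\ref{thm_steinitz}.
If it had more than $(2k\Gamma+1)^k$ members, two of its non-empty partial sums would coincide.
It would then split into two non-empty zero-sum subfamilies, contrary to minimality.
Let $J$ index the vectors $Wg_j$ in this subfamily, and let $g:=\sum_{j\notin J}g_j$.
The members outside the subfamily also sum to zero, so each entry of $Wg$ lies between $0$ and the corresponding entry of $Wr$.

Since $g\in Q(r)$, every constraint $ax\le\beta$ of \eqref{eq_ip} now satisfies one of the following.
Either $ar\ge0$ and $ag\ge0$, which gives $a(z-g)\le\beta$.
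Or $ar<0$ and $ag\ge\lfloor ar\rfloor$, which gives $a(z-g)\le\lceil ax^*\rceil\le\beta$.
Thus $z-g$ is feasible.
If the constraint is tight at $x^*$, then $ar\le0$ and hence $ag\le0$.
So $g$ is a feasible direction at $x^*$, and $c^\intercal g\ge0$.
Therefore $z-g$ is optimal.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm_main}, assuming Proposition~\ref{prop_key}]
We first claim that $|wg|\le3\gamma$ for every weight $w$ and every indecomposable $g$.
Proposition~\ref{prop_key} with $r=g$ gives $y\in\{0,g\}$ with $|w(y-g/3)|\le\gamma$, and both cases imply the claim.

Let $T:=(6k\gamma+1)^k$.
Choose an optimal solution $z$ that minimizes
\[\Phi(z):=\sum_{a\text{ row of }N}\big\lfloor|a(z-x^*)|\big\rfloor,\]
and let $r:=z-x^*$.
We show that $\|r\|_\infty\le15\gamma T$, which is of the required order.

Suppose that $|r_i|>15\gamma T$.
Apply Proposition~\ref{prop_key} to the rows of $W$ and the $i$-th unit row.
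Write the resulting point $y$ as a sum of indecomposable vectors $g_j$ conforming to $y$.
Lemma~\ref{lem_exchange} with $\Gamma=3\gamma$ and $\alpha=1/3$ gives a set $J$ with $|J|\le T$ such that $z-g$ is optimal, where $g:=\sum_{j\notin J}g_j$.
The $i$-th entry of $g$ has absolute value at least $|r_i|/3-\gamma-3\gamma T\ge1$.

For each row $a$ of $N$, the integer $ag$ is zero or has the sign of $ar$, and $|ag|\le\lceil|ar|\rceil$.
Hence $\lfloor|a(r-g)|\rfloor\le\lfloor|ar|\rfloor$.
For the $i$-th unit row this inequality is strict.
So $\Phi(z-g)<\Phi(z)$, a contradiction.\qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor_two}]
In the row case, move the columns given by Lemma~\ref{lem_entries} to $B$.
In the column case, apply the lemma to $A^\intercal$ and move the corresponding rows to $W$.
The remaining matrix then has the Edmonds--Johnson property by~\cite{EJ73}.
Now use Theorem~\ref{thm_main}, with $\ell$ or $k$ increased by at most $2\log\Delta$.\qed
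\end{proof}

\section{Extra columns}\label{sec:columns}
The following lemma makes the variables in $H$ even, at the cost of a bounded total coefficient in a conformal decomposition.

\begin{lemma}\label{lem_lattice}
Let $\tau_1,\dots,\tau_p\in\Z^\ell$ generate the lattice $\Lambda$, and let $\lambda\in\R^p_{\ge0}$.
There is a vector $\mu$ with $0\le\mu\le\lambda$, $\|\lambda-\mu\|_1\le C$ and $\sum_i\mu_i\tau_i\in2\Lambda$.
\end{lemma}
\begin{proof}
The vectors $\mu$ with $0\le\mu\le\lambda$ and $\sum_i\mu_i\tau_i\in2\Lambda$ form a non-empty compact set.
Choose one with $\|\mu\|_1$ maximum.
Let $\nu:=\lambda-\mu$ and $J:=\{i:\nu_i>0\}$.
By maximality, $\tau_i\ne0$ for $i\in J$.
Suppose that $\|\nu\|_1>2\ell\Flt(\ell)$.

Let $U$ be the span of $\{\tau_i:i\in J\}$.
Suppose some linear hyperplane of $U$ is such that the indices $i\in J$ with $\tau_i$ outside it have total $\nu$-value at most $2\Flt(\ell)$.
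Then we delete these indices from $J$, update $U$, and repeat.
Each step lowers $\dim U$, so there are at most $\ell$ steps and $J$ remains non-empty.

At the end, let $\Lambda_J$ be generated by $\{\tau_i:i\in J\}$, and let $Z:=\sum_{i\in J}[0,\nu_i]\tau_i$.
Consider a non-zero linear functional $\varphi$ on $U$ that is integer on $2\Lambda_J$.
Each non-zero value $\varphi(\tau_i)$ has absolute value at least $1/2$.
Since no further deletion is possible, $\varphi$ varies on $Z$ by $\sum_{i\in J}\nu_i|\varphi(\tau_i)|>\Flt(\ell)$.
By Theorem~\ref{thm_flat}, the interior of $Z$ in $U$ contains a point of $2\Lambda_J$.
Being interior, this point equals $\sum_{i\in J}\nu'_i\tau_i$ with $0<\nu'_i<\nu_i$.
Adding $\nu'$ to $\mu$ contradicts the choice of $\mu$.\qed
\end{proof}

\section{Rounding}\label{sec:rounding}
In this section, $A$ is a signed incidence matrix.
Let $G$ be the multigraph on $V$ whose edges are the rows of $N$ with two non-zeros in $V$.
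A cycle is \emph{odd} if an odd number of its edges have two equal non-zero entries in $V$.
The square submatrix of an odd cycle has determinant $\pm2$, so $G$ has at most $\log\Delta$ vertex-disjoint odd cycles, cf.~\cite{GKS95}.

A \emph{tree vector} of a tree $T$ in $G$ is a vector $\chi\in\{0,\pm1\}^n$ with support $V(T)$ that is orthogonal to all edges of $T$.
It is unique up to sign, and it is a circuit.
(The value $|w\chi|$ is the alternating weight of $T$ from~\cite{Kob24}.)
An edge with both ends in $T$ closes an odd cycle with $T$ if and only if it is not orthogonal to $\chi$.

\begin{lemma}\label{lem_round}
Let $P$ be a box that contains an integer point and on which $x_H$ is constant.
Let $v$ be a vertex of $P\cap\{x:W'x=d\}$, where $W'$ has $\kappa$ rows.
Then $P$ contains an integer point $y$ such that $y-v$ is a linear combination of at most $\kappa+\log\Delta$ tree vectors with coefficients in $[-\frac12,\frac12]$.
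\end{lemma}
\begin{proof}
Let $y^0\in P$ be integer.
Write the constraints of $P$ as $ax\le\beta$, where $a$ or $-a$ is a row of $N$.
Let $F\subseteq V$ be the set of fractional coordinates of $v$.
A constraint that is tight at $v$ has zero or two non-zeros in $F$.
Those with two form a subgraph $G_v$ of $G$ on the vertex set $F$.

Call a component of $G_v$ \emph{balanced} if it has no odd cycle.
A tree vector spanning a balanced component is orthogonal to all tight constraints.
As $v$ is a vertex, $W'$ is injective on the span of these vectors.
Hence there are at most $\kappa$ balanced components.

Consider any component of $G_v$, and let $\chi$ be a tree vector spanning it.
The tight constraints imply that on this component $v\equiv\alpha\chi\pmod1$, for some $\alpha$ with $0<|\alpha|\le\frac12$.
If $|\alpha|<\frac12$, then the component is balanced, and we set $y:=v-\alpha\chi$ on it.
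Let $F'$ be the union of the other components.
On $F'$ we set $y:=v+\varepsilon/2$ for a vector $\varepsilon\in\{\pm1\}^{F'}$ chosen below, and outside $F$ we set $y:=v$.

Call $\varepsilon$ \emph{admissible} if $a\varepsilon\le0$ for all tight constraints with two non-zeros in $F'$.
For such a constraint, $a(y^0-v)\le0$ is a sum of two non-zero terms.
Thus the sign pattern of $y^0-v$ on $F'$ is admissible.
Every admissible $\varepsilon$ gives $y\in P$.
Indeed, $a(y-v)\le1$ for every constraint.
If this inequality is strict, then $ay\le\beta$ by integrality.
Otherwise $a$ has two non-zeros in $F'$ and $a\varepsilon=2$, so the constraint is not tight, and the integer $av$ is at most $\beta-1$.

Call a tight constraint with two non-zeros in $F'$ \emph{neutral} if $a\varepsilon=0$.
Choose an admissible $\varepsilon$ with as many neutral constraints as possible.
Let $K$ be a component of the graph on $F'$ formed by the neutral constraints.
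The restriction of $\varepsilon$ to $K$ is a tree vector.
If some tight constraint inside $K$ is not neutral, then $G[K]$ has an odd cycle.
This happens for at most $\log\Delta$ sets $K$.

Otherwise, negate $\varepsilon$ on $K$.
The tight constraints inside $K$ stay neutral, and those with exactly one end in $K$ change from $a\varepsilon=-2$ to neutral.
By the choice of $\varepsilon$ there are none of the latter, so $K$ is a balanced component of $G_v$.
In total, $y-v$ uses one tree vector for each of at most $\kappa$ balanced components, and at most $\log\Delta$ further ones.\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop_key} for signed incidence matrices]
Let $r=\sum_i\lambda_ig_i$ be a conformal decomposition.
Apply Lemma~\ref{lem_lattice} to the vectors $(g_i)_H$ and the coefficients $\lambda/3$, and let $h:=\sum_i\mu_ig_i$.
Then $h_H$ is even, $h$ conforms to $r$, and $|ah|\le|ar|/3$ for all rows $a$ of $N$.
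Moreover, $\|W'(h-r/3)\|_\infty\le\Delta C$.

We claim that the box $P:=\{x\in Q(r):x_H=h_H\}$ contains an integer point.
Let $\psi:\R\to\Z$ round to the nearest integer, with ties going to the even one.
This map is odd and non-decreasing, and $\psi(t+2)=\psi(t)+2$.
Apply $\psi$ to each entry of $h$ to obtain $y^0$.

For a row $a$ of $N$, write $ah=p+q+\beta$.
Here $p$ and $q$ are the contributions of the at most two non-zeros in $V$, and $\beta$ is the even contribution of $H$.
Then $ay^0=\psi(p+\beta)-\psi(-q)$, which is zero or has the sign of $ah$.
If $ar\ne0$, then also $|ay^0|\le|ah|+1<\lceil|ar|\rceil+1$.
Hence $y^0\in P$.

Now apply Lemma~\ref{lem_round} to a vertex of $P\cap\{x:W'x=W'h\}$.
The resulting point satisfies $\|W'(y-r/3)\|_\infty\le\Delta C+(k+1+\log\Delta)\Delta/2\le\gamma$.\qed
\end{proof}

\section{Cuts}\label{sec:cuts}
In this section, $A$ has the Edmonds--Johnson property.
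We show that $r/3$ enters the integer hull once a bounded total coefficient is removed from its decomposition.

\begin{lemma}\label{lem_hull}
Let $r=\sum_i\lambda_ig_i$ be a conformal decomposition, and let $0\le\mu^0\le\lambda/3$.
There are a vector $\mu$ with $0\le\mu\le\mu^0$ and $\|\mu^0-\mu\|_1\le\eta$, and a set $S$ of rows of $N$, such that the following hold.
\begin{enumerate}
\item\label{hull1} The point $h:=\sum_i\mu_ig_i$ is a convex combination of integer points of
\[P:=\{x\in Q(r):x_H=h_H,\ ax=0\text{ for all }a\in S\}.\]
\item\label{hull2} If $r_H=0$ and $\mu\ne\mu^0$, then $ar\ne0$ for some $a\in S$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a set $S$ of rows of $N$, let the columns of $K\in\Z^{n\times d}$ be a basis of the lattice
\[\Lambda_S:=\{x\in\Z^n:x_H=0,\ ax=0\text{ for all }a\in S\}.\]
Let $\Delta_S$ be the largest absolute value of a $d\times d$ subdeterminant of $NK$, with $\Delta_S:=1$ if $d=0$.
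This positive integer does not depend on the basis, and $\Delta_\emptyset\le\Delta$.

We start with $S=\emptyset$ and $\mu=\mu^0$ and proceed in rounds.
Throughout, every circuit $g_i$ with $\mu_i>0$ is orthogonal to $S$.

\smallskip\noindent\emph{Fixing the extra variables.}
If $r_H\ne0$, we begin the round by decreasing $\mu$ according to Lemma~\ref{lem_lattice}, applied to the vectors $(g_i)_H$ with $\mu_i>0$.
Afterwards, some integer combination $x^0$ of these circuits satisfies $x^0_H=h_H$.
If $r_H=0$, then all $(g_i)_H$ vanish; we leave $\mu$ unchanged and take $x^0:=0$.
In both cases $x^0$ is orthogonal to $S$, and $h\in P$.
If~\ref{hull1} holds, we stop.

\smallskip\noindent\emph{Analyzing a cut.}
Otherwise, $h$ violates a Chv\'atal--Gomory cut of $P$, because $P$ is given by integer bounds on $x_V$ and $Ax_V$.
Substitute $x=x^0+K\xi$.
Then $P$ is described by inequalities $a_jK\xi\le\beta_j$, where $\beta_j$ is an integer and $a_j$ or $-a_j$ is a row of $N$.
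The cut yields an integer row vector $\pi$ such that the point $\xi^h$ corresponding to $h$ satisfies $\pi\xi^h>\lfloor\delta\rfloor$, where $\delta$ is the maximum of $\pi\xi$ over $P$.
In particular, $\delta\notin\Z$.

A basic optimal dual solution gives $\theta\ge0$ with $\pi=\sum_j\theta_ja_jK$ and $\delta=\sum_j\theta_j\beta_j$, such that the rows $a_jK$ with $\theta_j>0$ are linearly independent.
Let $\theta'_j:=\theta_j-\lfloor\theta_j\rfloor$ and $J:=\{j:\theta'_j>0\}$.
Then $J\ne\emptyset$, and $\sum_{j\in J}\theta'_ja_jK$ is integer.
Writing $s_j\ge0$ for the slack of the $j$-th inequality at $h$, we have
\begin{equation}\label{eq_slack}
\sum_{j\in J}\theta'_js_j\le\sum_j\theta_js_j=\delta-\pi\xi^h<1.
\end{equation}

Let $S'$ be obtained from $S$ by adding the rows of $N$ that belong to $J$.
After a change of the basis $K$, the rows $a_jK$ with $j\in J$ form a matrix $\smallmat{D&0}$, where $D$ is square and non-singular.
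The last $d-|J|$ columns of $K$ are then a basis of $\Lambda_{S'}$.
Together with rows attaining $\Delta_{S'}$, the rows of $J$ form a block triangular matrix.
Hence $|\det D|\cdot\Delta_{S'}\le\Delta_S$.
Since $\theta'_JD$ is integer, each $\theta'_j$ is a multiple of $1/|\det D|$.
As $0<\theta'_j<1$ for $j\in J$, we obtain
\begin{equation}\label{eq_halve}
\Delta_{S'}\le\Delta_S/2\qquad\text{and}\qquad\theta'_j\ge1/\Delta\ \text{ for }j\in J.
\end{equation}

\smallskip\noindent\emph{Discarding circuits.}
The slack $s_j$ equals $|a_jh|$ or $\lceil|a_jr|\rceil-|a_jh|$.
Since $|a_jh|\le|a_jr|/3$, in both cases
\[s_j\ge|a_jh|=\sum_i\mu_i|a_jg_i|.\]
By \eqref{eq_slack} and \eqref{eq_halve}, $\sum_{j\in J}s_j<\Delta$.
So the circuits that are not orthogonal to $S'$ have total coefficient less than $\Delta$.
We set their coefficients to zero, replace $S$ by $S'$, and start the next round.

By \eqref{eq_halve} there are at most $1+\log\Delta$ rounds, and each decreases $\|\mu\|_1$ by at most $C+\Delta$.
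If $r_H=0$, then $\mu_i$ changes only when $ag_i\ne0$ for a row $a$ in the new set $S$.
Since $g_i$ conforms to $r$, this gives~\ref{hull2}.\qed
\end{proof}

\begin{lemma}\label{lem_graver}
If $g$ is indecomposable and $g_H=0$, then $|wg|\le\gamma_0$ for every weight $w$.
\end{lemma}
\begin{proof}
Let $g=\sum_i\lambda_ig_i$ be a conformal decomposition.
If all $g_i$ are parallel to $g$, then $g$ is a positive integer multiple of $g_1$.
In this case $g=g_1$, and we are done.

So assume that $g_1$ is not parallel to $g$.
Obtain $\mu^0$ from $\lambda/3$ by decreasing the first entry by $\min\{1,\lambda_1/3\}$, and apply Lemma~\ref{lem_hull} with $r=g$.
The only integer points of $Q(g)$ are $0$ and $g$, so $h$ is a multiple of $g$.
The vector $\sum_i\mu^0_ig_i$ is not, and hence $\mu\ne\mu^0$.
By~\ref{hull2}, $g\notin P$.
Thus $h=0$, and conformality gives $\mu=0$.
It follows that $\|\lambda\|_1\le3(\eta+1)$, and $|wg|\le\Delta\|\lambda\|_1\le\gamma_0$.\qed
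\end{proof}

\begin{proof}[of Proposition~\ref{prop_key} for the Edmonds--Johnson property]
Apply Lemma~\ref{lem_hull} with $\mu^0=\lambda/3$.
Then $\|W'(h-r/3)\|_\infty\le\Delta\eta$, and $h$ lies in the convex hull of $Y:=\{y\in Q(r)\cap\Z^n:y_H=h_H\}$.

We claim that for $y',y''\in Y$ and $\alpha\in[0,1]$, some $y\in Y$ satisfies
\[\|W'(y-(1-\alpha)y'-\alpha y'')\|_\infty\le(k+1)\gamma_0.\]
Write $y''-y'$ as a sum of indecomposable vectors $f_1,\dots,f_p$ conforming to it.
They vanish on $H$, and adding any subsum to $y'$ gives a point of $Y$.
A vertex of
\[\Big\{\theta\in[0,1]^p:\sum_j\theta_jW'f_j=\alpha W'(y''-y')\Big\}\]
has at most $k+1$ fractional entries.
By Lemma~\ref{lem_graver}, the point $y:=y'+\sum_j\lfloor\theta_j\rfloor f_j$ is as claimed.

By Carath\'eodory's theorem, $W'h$ is a convex combination of at most $k+2$ points of $W'Y$.
Merging these one at a time by the claim gives $y\in Y$ with $\|W'(y-h)\|_\infty\le(k+1)^2\gamma_0$.
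Hence $\|W'(y-r/3)\|_\infty\le\gamma$.\qed
\end{proof}

This completes the proof of Theorem~\ref{thm_main}.

\section{Dynamic Program}\label{sec:dp}
Theorem~\ref{thm_main} allows us to enumerate the extra variables.
We therefore first consider the case that $\ell=0$ and $A$ is a signed incidence matrix, with graph $G$ as in Section~\ref{sec:rounding}.
Here we can describe the difference between the two optima more precisely.

\begin{lemma}\label{lem_few}
Let $\ell=0$, let $A$ be a signed incidence matrix, and let \eqref{eq_ip} be feasible.
For every optimal vertex $x^*$ of the relaxation, there is an optimal solution $z$ such that $z-x^*$ is a linear combination of at most $\rho=(k\Delta)^{O(k)}$ tree vectors with coefficients in $[-1,1]$.
\end{lemma}
\begin{proof}
Let $z^0$ be optimal, $r:=z^0-x^*$ and $q:=k+\lfloor\log\Delta\rfloor$.
The box $P:=z^0-Q(r)$ contains $z^0$ and $x^*$.
For every row $a$ of $A$ that is tight at $x^*$, the value $ar$ is an integer, so one of the two constraints of $P$ for $a$ is tight at $x^*$.
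Hence $x^*$ is a vertex of $P\cap\{x:Wx=Wx^*\}$.
Let $x^\circ\in P$ be the integer point given by Lemma~\ref{lem_round}.
Then $y:=z^0-x^\circ$ lies in $Q(r)$, and $\|W(y-r)\|_\infty\le q\Delta$.

We claim that every indecomposable vector $g$ is a tree vector.
Consider the graph on the support of $g$ formed by the edges orthogonal to $\sgn(g)$.
The restriction $\chi$ of $\sgn(g)$ to one of its components is a tree vector.
If the two terms of $ag$ have opposite signs for a row $a$, then $a\chi=0$.
For every other row, $a\chi$ lies between $0$ and $ag$.
So $\chi\in Q(g)$, and $g=\chi$.

Thus $y$ is a sum of tree vectors $g_j$ conforming to it.
By Lemma~\ref{lem_exchange} with $\alpha=1$ and $\Gamma=q\Delta+1$, the point $x^\circ+\sum_{j\in J}g_j$ is optimal for some $J$ with $|J|\le(2k\Gamma+1)^k$.
We take $\rho:=q+(2k\Gamma+1)^k$.\qed
\end{proof}

A vertex is a \emph{terminal} if its column in $W$ is non-zero.
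Let $R$ be the set of terminals.
Define a graph $G_R$ on $R$ by joining two terminals if they are adjacent in $G$, or if they have neighbors in a common component of $G-R$.
Run a breadth-first search in each component of $G_R$, and let $L_1,\dots,L_p$ be the layers, listed component by component.
Set $L_0:=\emptyset$ and $R_i:=L_0\cup\dots\cup L_i$.
Every clique of $G_R$ lies in $L_{i-1}\cup L_i$ for some $i$.
We write $x|_X$ for the vector that agrees with $x$ on $X$ and is zero elsewhere.

\begin{lemma}\label{lem_layers}
For every $i\in[p]$ we have $|L_i|\le2k\Delta$, and $\|W(\chi|_{R_i})\|_\infty\le2k\Delta^2$ for every tree vector $\chi$.
\end{lemma}
\begin{proof}
The first layer of a component has one vertex.
For any other layer $L_i$, let $Y$ consist of the earlier layers of its component and the components of $G-R$ adjacent to them.
Then $G[Y]$ is connected, and every vertex of $L_i$ has a neighbor in $Y$.
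So there is a tree on $Y\cup L_i$ in which all vertices of $L_i$ are leaves.
Let $\chi'$ be its tree vector, and let $w$ be a row of $W$.
Deleting the vertices $v\in L_i$ with $w_v\chi'_v<0$, or those with $w_v\chi'_v>0$, gives two tree vectors.
Their products with $w$ differ by $\sum_{v\in L_i}|w_v|$, so this sum is at most $2\Delta$.
Summing over the $k$ rows gives $|L_i|\le2k\Delta$.

Now let $X$ consist of $R_i$ and the components of $G-R$ with a neighbor in $R_{i-1}$.
Every edge of $G$ that leaves $X$ has an end in $L_i$.
Hence the tree of $\chi$ induces at most $|L_i|$ components on $X$, and $\chi|_X$ is a sum of at most $2k\Delta$ tree vectors.
Since $W(\chi|_{R_i})=W(\chi|_X)$, the second bound follows.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm_fpt}]
Solve the linear relaxation.
If it is infeasible, so is \eqref{eq_ip}.
If it is unbounded, then \eqref{eq_ip} is infeasible or unbounded, and we decide which by running the algorithm with $c=0$.
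So assume that it has an optimal solution.

By Lemma~\ref{lem_entries}, we may assume that $A$ is a signed incidence matrix and $\ell\le k+2\log\Delta$.
By Theorem~\ref{thm_main}, we may restrict each variable to an integer interval of length $(k\Delta)^{O(k)}$.
We enumerate the $(k\Delta)^{O(k\ell)}$ values of $x_H$.
Each leaves a bounded instance with $\ell=0$, in which we regard the variable bounds as rows of $A$.
We write its extra constraints as $Wx\le d$.
If its relaxation is infeasible, we skip it, and if it has no terminals, one oracle call solves it.
Otherwise, we compute an optimal vertex $x^*$ and the layers $L_1,\dots,L_p$.

Assign each component of $G-R$ to an index $i\in[p]$ such that all its neighbors lie in $L_{i-1}\cup L_i$.
Let $Z_i$ be the union of the components assigned to $i$, and let $B_i:=L_{i-1}\cup L_i\cup Z_i$.
The sets $L_i\cup Z_i$ partition $V$, and the support of each row of $A$ lies in some $B_i$.

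A \emph{state} at level $i\in[p]$ is a pair $(\sigma,\omega)\in\Z^{L_i}\times\Z^k$ with
\[\|\sigma-x^*_{L_i}\|_\infty\le\rho\qquad\text{and}\qquad\|\omega-W(x^*|_{R_i})\|_\infty\le2k\Delta^2\rho.\]
Level $0$ has the single state $(\emptyset,0)$.
By Lemma~\ref{lem_layers}, each level has $2^{O(k^2\Delta\log(k\Delta))}$ states.

We draw an arc from $(\sigma,\omega)$ at level $i-1$ to $(\sigma',\omega')$ at level $i$ if $\omega'=\omega+W_{L_i}\sigma'$, where $W_{L_i}$ consists of the columns indexed by $L_i$.
To define its length, consider the vectors $x\in\Z^{B_i}$ that agree with $\sigma$ and $\sigma'$ and satisfy all rows of $A$ supported in $B_i$.
The length is the minimum of $\sum_{v\in L_i\cup Z_i}c_vx_v$ over these vectors, and is infinite if there are none.
Computing it is a base instance.

Consider the paths of finite length from level $0$ to a state at level $p$ with $\omega\le d$.
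Along such a path, the minimizers combine to a feasible solution whose cost is the length of the path.
Conversely, if the instance is feasible, let $z$ be the optimal solution from Lemma~\ref{lem_few}.
By Lemma~\ref{lem_layers}, the pairs $(z_{L_i},W(z|_{R_i}))$ are states, and they form such a path of length at most $c^\intercal z$.
So a shortest path solves the instance.
Since $k\ell\in O(k^2\Delta)$, the total running time is as claimed.\qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor_fpt}]
For (i), take $c=0$.
The oracle then only has to find an integer solution of a system with two variables per inequality, whose variables range over intervals of length $(k\Delta)^{O(k)}$.
With one Boolean variable for each statement $x_v\ge t$, this is an instance of 2-SAT~\cite{HMNT93}.
For (ii), solve the base instances with the algorithm of~\cite{FJWY25}, which takes polynomial time for every fixed value of $\Delta(A)$.\qed
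\end{proof}

The standard formulation of the densest subgraph problem gives the lower bound.

\begin{proposition}\label{prop_eth}
Assuming ETH, Problem~\ref{prob} cannot be solved in time $2^{o(\Delta)}L^{O(1)}$, even if $k=1$, $\ell=0$, and $A$ is TU with at most two non-zeros per row.
\end{proposition}
\begin{proof}
Given a simple graph on $t\ge2$ vertices and an integer $q\ge2$, maximize $\sum_ey_e$ subject to $y_e\le x_v$ for $v\in e$, to $0\le x\le1$, and to $\sum_vx_v\le q$.
The optimum is $\binom q2$ if and only if there is a clique of size $q$.
Without the last row the matrix is TU, and expanding along that row shows that we may take $\Delta=t$.
Under ETH, the clique problem has no $2^{o(t)}$-time algorithm~\cite{IPZ01}.\qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have shown that the dimension can be removed from Theorem~\ref{thm_cook} for two classes of totally $\Delta$-modular matrices, also in the presence of a bounded number of extra rows and columns.
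We do not settle the question for all totally $\Delta$-modular matrices.
Sections~\ref{sec:reduction} and~\ref{sec:columns} use the structure of $A$ only through Proposition~\ref{prop_key}, so it would suffice to prove that proposition, with any dimension-free bound, for arbitrary $A$.
A natural next case is that of matrices whose systems have Chv\'atal rank at most two.
For cuts of higher rank, we know of no replacement for the progress measure $\Delta_S$.

We also do not prove that optimization is fixed-parameter tractable for two non-zeros in most rows.
By Theorem~\ref{thm_fpt}, it is fixed-parameter tractable in $k+\ell+\Delta$ if and only if the problem of~\cite{FJWY25} with two non-zeros in every row is fixed-parameter tractable in $\Delta$.
Finally, our results on two non-zeros per column and on the Edmonds--Johnson property concern proximity only.
It would be interesting to have an analogue of Theorem~\ref{thm_fpt} for these classes.

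\end{document}
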